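\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\allowdisplaybreaks

\begin{document}

\title{Identifying All Mistakes in Perturbed Multiplayer Card Games\\ with a Fixed Betting Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An action is a mistake if no Nash equilibrium uses it. Iterated removal of dominated actions can leave every mistake in the game, and identifying mistakes is coNP-hard in the worst case. We study imperfect-information games in which a fixed number of players each receive one of $N$ private hands and then play a fixed betting tree. Payoffs are arbitrary in $[-1,1]$, and the conditional probabilities of the opponents' hands are at most a constant times uniform. Suppose that each hand's payoff for each action is perturbed by independent Gaussian noise of fixed, arbitrarily small variance. Our main result is that all mistakes of the perturbed game, and an exact Nash equilibrium for every equilibrium support, can then be computed in polynomial time with high probability. The algorithm is deterministic and always correct. It alternates branching with removal of locally dominated actions, and covers the equilibria by polynomially many games with $O(\log N)$ undecided hands. The degree of the polynomial depends on the noise. For simultaneous moves and arbitrary $\phi$-smooth noise (roughly, noise of density at most $\phi$) the degree is $O(\phi^2\log^3\phi)$. Under the randomized Exponential Time Hypothesis, degree $O(\phi^{2-\nu})$ is impossible in this setting for every $\nu>0$.
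\end{abstract}

\section{Introduction}
\label{se:intro}
An action is a \emph{mistake} if it has probability zero in every Nash equilibrium~\cite{Mistakes}. The mistakes are the most that a reduction procedure can discard if it is to keep all equilibria. In normal-form games the standard procedure, iterated strict dominance, runs in polynomial time~\cite{CS05}. Deciding whether a strategy is a mistake, on the other hand, is coNP-complete already with two players~\cite{GZ89,CS08}.

For imperfect-information games, Gibson~\cite{Gibson} and Ganzfried~\cite{Dominated} defined dominance for individual actions. Ganzfried gave a polynomial-time test for two-player perfect-recall games, valid at a player's last decision, and applied it to ``All In or Fold'' poker. With stacks of five big blinds, iterated removal leaves 45 and 40 of the two players' 169 hands undecided. With eight big blinds it stalls at 84 and 73. That paper points to undominated mistakes as a further target for efficient game reduction, and to games with more than two players as the setting where reduction could matter most. We address both. We ask whether the removal process can be continued, for any fixed number of players, until \emph{every} mistake has been found.

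All In or Fold has many private hands, a small betting tree, and a deal in which one's own hand says little about the others. We consider all games of this shape: each player has $N$ hands, the betting tree is fixed, payoffs lie in $[-1,1]$, and the conditional probabilities of opposing hands are at most $\kappa$ times uniform. Identifying mistakes is still coNP-hard in this class. We show that the hardness disappears when every hand receives a small random bonus for every action, in the spirit of Harsanyi's disturbed games~\cite{Harsanyi} and of smoothed analysis~\cite{ST04}. For fixed $\kappa$ and Gaussian bonuses of any fixed standard deviation in $(0,1]$, we list all equilibrium supports, with an exact equilibrium for each, in polynomial time with high probability (Theorem~\ref{th:main}). Players may act several times, moves may be hidden, and the game need not be zero-sum.

The degree of the polynomial depends on the noise and can be very large. For simultaneous moves and fixed $\kappa$ we determine this dependence almost exactly. Over all $\phi$-smooth bonuses (Definition~\ref{de:smooth}) the degree is $O(\phi^2\log^3\phi)$, and the power $2$ cannot be lowered under the randomized Exponential Time Hypothesis (Theorems~\ref{th:simultaneous} and~\ref{th:lower}). These results concern the perturbed game. A mistake there need not be a mistake of the unperturbed game.

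The idea is that dominance becomes powerful once the opponents' strategies are approximately known. If they are known to accuracy $\eta$, then only hands within $\eta$ of indifference remain undecided. If there are $O(\eta N)$ such hands, polynomially many guesses about their play suffice to halve $\eta$. There are two difficulties. First, equilibria depend on the noise and tend to create indifference, so the number of nearly indifferent hands is not bounded by a direct concentration argument. Second, polynomial branching in each of $\log N$ rounds is too expensive unless branches can be merged. We resolve both with one covering bound for the set of approximate equilibria.

For two-player normal-form games, perturbing the payoff entries leaves equilibrium computation PPAD-hard under randomized reductions~\cite{CDT09}, even at constant noise~\cite{BBHR20}. Attias et al.~\cite{Attias} analyze the computation of a single equilibrium of a normal-form game in a model that includes random action costs, which are the normal-form analogue of our bonuses. Daskalakis et al.~\cite{DGHS} use sampling to approximate a relaxed notion of equilibrium. We are not aware of earlier work that recovers all equilibrium supports in polynomial time for the class studied here.

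Several of our tools come from elsewhere. Porter, Nudelman, and Shoham~\cite{PNS08} interleave search with conditional dominance, without a polynomial bound. Sampling in dense instances goes back to Arora, Karger, and Karpinski~\cite{AKK99}, and Karpinski and Schudy~\cite{KS09} repeatedly fix the variables whose best value is clear. The proof of Proposition~\ref{pr:sample} combines Dudley's packing argument~\cite{Dudley} with a common sample pool like the one in~\cite{DGHS}. Proposition~\ref{pr:net} is an instance of the iterative constructions in~\cite{FK99,HR10}. Describing a solution without using part of the noise is a standard device in smoothed analysis~\cite{BV06,MO12}. The new part is the induction over scales in Propositions~\ref{pr:cover} and~\ref{pr:margin}, which controls all equilibria at once down to $O(\log N)$ hands.

\section{Card games}
\label{se:games}
A \emph{betting tree} $\Gamma$ is a finite game tree for $n\ge2$ players, with information sets and perfect recall but without payoffs. It may contain chance moves with positive rational probabilities. Moves at different information sets count as different \emph{actions}. A \emph{plan} of a player selects one action at each of that player's information sets not excluded by its own earlier selections. We identify a plan with the set of actions it selects, and assume that every player has at least two plans. Let $m$ bound the number of plans plus the number of actions of any one player. The tree is fixed throughout, and constants in $O(\cdot)$ and $\poly(\cdot)$ may depend on it.

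In a \emph{card game}, each player has $N\ge2$ possible \emph{hands}. We treat hands of different players as distinct and write $V$ for the set of all $nN$ hands. Chance deals $t=(t_1,\dots,t_n)$ from a rational distribution $\mu$ under which every hand has positive probability. Player $i$ sees $t_i$, and then $\Gamma$ is played. Each player's payoff is an arbitrary rational number in $[-1,1]$ depending on $t$ and on the leaf reached. For an integer $\kappa\ge1$, the deal is \emph{$\kappa$-dense} if
\[
\mu(t_{-i}\mid t_i)\le \kappa/N^{n-1}\qquad\text{for all $i$ and $t$.}
\]
Multiplayer All In or Fold and multiplayer Kuhn poker are card games after rescaling payoffs and averaging showdowns over any board cards. In both, $\kappa$ is bounded independently of the size of the deck.

A \emph{profile} $x$ gives each hand $v$ a distribution $x_v$ over its owner's plans. By perfect recall this is equivalent to specifying behavioral strategies. A profile is a Nash equilibrium exactly when each hand uses only plans that maximize its conditional expected payoff. The \emph{support} of $x$ is $\{(v,s):x_v(s)>0\}$. Action $e$ is a \emph{mistake} for hand $v$ if no equilibrium support contains a pair $(v,s)$ with $e\in s$. A \emph{box} is a set of profiles obtained by fixing some hands to pure plans and leaving the other hands \emph{free}.

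We perturb the game by adding a \emph{bonus} $\xi_v(e)$ to a player's payoff whenever they hold $v$ and take action $e$. The bonuses are part of the game and are known to everyone. We write $|G|$ for the encoding length of the perturbed game.

\begin{definition}
\label{de:smooth}
Let $\phi\ge2$. The bonuses are \emph{$\phi$-smooth} if they are independent rational-valued random variables, and each bonus $\xi$ satisfies $\E|\xi|\le1$ and
\[
\Pr[\xi\in J]\le \frac{\phi\,|J|}{1+\operatorname{dist}(0,J)}
\qquad\text{for every interval $J$ of length $|J|\ge 1/N$.}
\]
\end{definition}

For $0<\sigma\le1$, a centered Gaussian with standard deviation $\sigma$ and a uniform variable on $[-\sigma,\sigma]$ are both $O(1/\sigma)$-smooth after rounding toward zero to at least $\log_2N$ binary places. Gaussian and uniform bonuses are always understood to be rounded in this way. All computation is in the ordinary bit model.

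It will be useful to separate the opponents' behavior from the bonuses. For a hand $v$ of player $i$, define a vector $F_v(x)$ with one coordinate for each plan and one for each action of $i$. Coordinate $s$ is the expected payoff, without bonuses, of following plan $s$ with hand $v$. Coordinate $e$ is the probability, given $v$, that the information set of $e$ is reached when $i$ takes the actions leading to it. The payoff of plan $s$ with bonuses is then $U_v(s;F_v(x))$, where
\[
U_v(s;w)=w_s+\sum_{e\in s}\xi_v(e)\,w_e .
\]
Conditioning on the opponents' hands and plans gives
\begin{equation}
\label{eq:features}
F_v(x)=\frac1{N^{n-1}}\sum_{t_{-i}}\sum_{s_{-i}}C_v(t_{-i},s_{-i})\prod_{j\ne i}x_{t_j}(s_j),
\qquad \|C_v(t_{-i},s_{-i})\|_\infty\le\kappa .
\end{equation}
The vectors $C_v$ are computable in polynomial time and do not depend on any bonus. We measure the distance between profiles by the pseudometric
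\[
d(x,y)=\max_{v\in V}\|F_v(x)-F_v(y)\|_\infty .
\]
We always have $d(x,y)\le2$. By~\eqref{eq:features},
\begin{equation}
\label{eq:lipschitz}
d(x,y)\le 2\kappa k/N\qquad\text{if $x$ and $y$ differ on at most $k$ hands.}
\end{equation}

For $0<\rho\le1$, a profile is \emph{$\rho$-open} if every action coordinate of every $F_v(x)$ is at least $\rho$. A box is $\rho$-open if all its profiles are. The tree has \emph{simultaneous moves} if each player has a single information set and it is met on every path. In that case all profiles are $1$-open.

\section{Locally dominated actions}
\label{se:local}
Perturbation alone does not make ordinary dominance effective. Suppose that two players with independent uniform hands play matching pennies for stakes $\pm1$, with bonuses smaller than $1$ in absolute value. Every action is a strict best response to some opposing strategy, so none is dominated. Subtracting the opponent's bonus from each player's payoff changes no best response and makes the game zero-sum. The equilibria therefore form a convex set, and one of them uses every action that is not a mistake. If the hands have distinct bonus differences, at most one hand of each player is indifferent in that equilibrium. So almost half of all actions are mistakes, and dominance finds none of them.

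We therefore test dominance only against profiles near a given one.

\begin{definition}
\label{de:margin}
Let $b=b_v(w)$ be a plan maximizing $U_v(\cdot\,;w)$, with ties broken in a fixed order. The \emph{margin} of hand $v$ at $w$ is
\[
\gamma_v(w)=\min_{s\ne b}\ \frac{U_v(b;w)-U_v(s;w)}{2+\sum_{e\in b\triangle s}|\xi_v(e)|},
\]
where $\triangle$ denotes symmetric difference. For a profile $y$, write $b_v(y)$ and $\gamma_v(y)$ for the values at $w=F_v(y)$. If $\gamma_v(y)>\eta$, the actions outside $b_v(y)$ are \emph{locally dominated} for $v$ within radius $\eta$ of $y$.
\end{definition}

\begin{proposition}
\label{pr:basic}
For all $w,w'$ we have $|\gamma_v(w)-\gamma_v(w')|\le\|w-w'\|_\infty$. If $\gamma_v(w)>\|w-w'\|_\infty$, then $b_v(w)$ is the unique best plan at $w'$.
\end{proposition}

\begin{proof}
Each denominator in Definition~\ref{de:margin} is the $\ell_1$ norm of the linear function in the numerator. Each ratio is therefore the $\ell_\infty$ distance from $w$ to the hyperplane where that function vanishes. The vectors at which $b$ is the unique best plan form an open polyhedron defined by these hyperplanes, and at each of its boundary points two plans tie for best. Hence $\gamma_v(w)$ is the distance from $w$ to the set of vectors with more than one best plan. Both claims follow.
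\end{proof}

In particular, no equilibrium within distance $\eta$ of $y$ uses an action that is locally dominated within radius $\eta$ of $y$. When a player acts at most once on each path, such an action is strictly dominated in the sense of~\cite{Dominated} once the opponents are confined to that neighborhood.

\begin{definition}
A profile $x$ is \emph{$\delta$-consistent} if every hand $v$ with $\gamma_v(x)>\delta$ plays $b_v(x)$ with probability one.
\end{definition}

A Nash equilibrium is $\delta$-consistent for all $\delta\ge0$. For the rest of this section the deal is $\kappa$-dense, the bonuses are $\phi$-smooth, and $\rho\in(0,1]$ is given. Our goal is to show that every $\rho$-open $\delta$-consistent profile has few hands of margin at most $\delta$. We begin with a single hand and a vector that does not depend on its bonuses.

\begin{proposition}
\label{pr:anti}
Let $A=\lceil 8m^2(m+2)\phi/\rho\rceil$. If $w$ is a fixed vector whose action coordinates are at least $\rho$, then $\Pr[\gamma_v(w)\le\delta]\le A\delta$ for every $\delta\ge1/N$.
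\end{proposition}

\begin{proof}
We may assume $\delta\le\rho/2$, since otherwise $A\delta\ge1$. If $\gamma_v(w)\le\delta$, then some pair of distinct plans satisfies
\[
|U_v(s;w)-U_v(s';w)|\le\delta\Bigl(2+\sum_{e\in s\triangle s'}|\xi_v(e)|\Bigr).
\]
Fix a pair and an action $e\in s\triangle s'$, and condition on the other bonuses. The inequality says that $\xi_v(e)$ lies in the closed set $S=\{a:|w_ea+c|\le\delta(B+|a|)\}$. Here $c$ and $B\ge2$ are determined by the other bonuses, and $\E B\le m+2$.

If $S$ is nonempty, let $a_0$ be an element of least absolute value. Every $a\in S$ satisfies
\[
\rho|a-a_0|\le\delta\bigl(2B+2|a_0|+|a-a_0|\bigr),
\]
so $|a-a_0|\le r:=4\delta(B+|a_0|)/\rho$. Thus $S$ is covered by two intervals of length $r\ge1/N$ at distance $|a_0|$ from zero. Its probability is at most $2\phi r/(1+|a_0|)\le8\phi\delta B/\rho$. Take expectations and sum over at most $m^2$ pairs.
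\end{proof}

The next proposition does not involve the bonuses. It says that changes to $k$ hands can have only a bounded number of substantially different effects, if a small fraction of the affected hands may be ignored.

\begin{proposition}
\label{pr:sample}
Let $k\ge1$ and $R\ge2$ be integers, let $S\subseteq V$ have size at most $Rk$, and let $x^\circ$ be a profile. Let $P$ be a set of profiles that each differ from $x^\circ$ on at most $k$ hands, all in $S$. Let $W\subseteq V$ and $\epsilon,\alpha\in(0,1/2]$. Call $x$ and $y$ \emph{close} if $\|F_v(x)-F_v(y)\|_\infty\le\epsilon k/N$ for all but at most $\alpha|W|$ hands $v\in W$. Then there is a set $Y\subseteq P$ of size
\[
\exp\bigl(O(\kappa^2\epsilon^{-2}\log(1/\alpha)\log R)\bigr)
\]
such that every member of $P$ is close to a member of $Y$.
\end{proposition}

\begin{proof}
The claim is trivial if $S$ is empty. Otherwise we may assume $k\le|S|$, since lowering $k$ to $|S|$ only strengthens the conclusion. For each $x\in P$, choose a set $D_x\subseteq S$ of exactly $k$ hands containing those where $x$ differs from $x^\circ$.

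An \emph{observation} of $x$ is generated as follows. Draw $u$ uniformly from $D_x$, and let $j$ be its owner. Draw a uniform hand for each player $l\ne j$, and a plan for that hand from $x$ if $l<j$ and from $x^\circ$ if $l>j$. Finally draw two plans for $u$, one from $x_u$ and one from $x^\circ_u$. This gives a tuple of hands $t$ and two tuples of plans $s^+,s^-$ that differ only for player $j$. For a hand $v$ of player $i$, put
\[
Z_v=\frac kN\bigl(C_v(t_{-i},s^+_{-i})-C_v(t_{-i},s^-_{-i})\bigr).
\]
Then $\|Z_v\|_\infty\le2\kappa k/N$. By~\eqref{eq:features}, the observations in which player $j$ owns $u$ contribute $F_v(x_{\le j},x^\circ_{>j})-F_v(x_{<j},x^\circ_{\ge j})$ to $\E Z_v$. These terms telescope, so $\E Z_v=F_v(x)-F_v(x^\circ)$.

Average $h=\lceil32\kappa^2\epsilon^{-2}\ln(16m/\alpha)\rceil$ independent observations. By Hoeffding's inequality, the error for a given $v$ exceeds $\epsilon k/(2N)$ in some coordinate with probability at most $\alpha/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most $\alpha|W|/2$ hands of $W$. In that case call the average \emph{accurate}.

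Now generate the observations for all $x$ from one infinite sequence of independent entries. Each entry consists of a uniform $u\in S$ and uniform hands for the other players. For a given $x$, use the first $h$ entries with $u\in D_x$ and draw the plans as above. The expected position of the last of these entries is $h|S|/k\le Rh$, so it is at most $4Rh$ with probability at least $3/4$. Hence, with probability at least $1/2$, the profile $x$ has an accurate average described by a \emph{code}: a set of $h$ positions among the first $4Rh$, together with $(n+1)h$ plans. The number of codes is at most
\[
Q=\binom{4Rh}{h}m^{(n+1)h}\le(11Rm^{n+1})^h .
\]
Given the sequence, a code determines the average. Two profiles for which the same code is accurate are therefore close.

Let $Y\subseteq P$ be finite with no two members close. For some outcome, at least half of its members have accurate codes, and these codes are distinct. Hence $|Y|\le2Q$. A largest such $Y$ has the required property.
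\end{proof}

Set
\[
L=11nA,\qquad \Lambda=\kappa L=\Theta(\kappa\phi/\rho).
\]
For $T\subseteq V$ and $\delta\ge1/N$, let $X(T,\delta)$ be the set of $\rho$-open profiles $x$ such that
\begin{enumerate}
\item[(i)] every hand $v\notin T$ with $\gamma_v(x)>\delta$ plays $b_v(x)$ with probability one, and
\item[(ii)] for every $\eta\ge\delta$, at most $2L\eta N$ hands $v\notin T$ have $\gamma_v(x)\le\eta$.
\end{enumerate}
The hands in $T$ are exempt from both conditions. Consequently \emph{$X(T,\delta)$ does not depend on the bonuses of the hands in $T$.}

\begin{proposition}
\label{pr:cover}
There is a number $M=N^{O(\Lambda^2\log^2\Lambda)}$ such that the following holds for all values of the bonuses. If $\delta\ge1/N$ and $|T|\le2L\delta N$, then there is a set $Y(T,\delta)\subseteq X(T,\delta)$ of at most $M$ profiles such that every member of $X(T,\delta)$ is within distance $\delta/32$ of one of them.
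\end{proposition}

\begin{proof}
A \emph{cluster of radius $k$} is a set $P\subseteq X(T,\delta)$ with a center $x^\circ\in P$ from which every member differs on at most $k$ hands. If $X(T,\delta)$ is nonempty, it is a cluster of radius $nN$. Let $k_0=\lceil16L\delta N\rceil\le17L\delta N$.

Consider a cluster of integer radius $k\ge k_0$, and let
\[
S=T\cup\{v\notin T:\gamma_v(x^\circ)\le\delta+2\kappa k/N\}.
\]
By~\eqref{eq:lipschitz}, Proposition~\ref{pr:basic}, and~(i), every member of the cluster plays $b_v(x^\circ)$ at each $v\notin S$. By~(ii),
\[
|S|\le4L\delta N+4\Lambda k\le5\Lambda k .
\]
So Proposition~\ref{pr:sample} applies to the cluster with $R=5\Lambda$.

First apply it with $W=S$, $\epsilon=1/(16L)$, and $\alpha=1/(40\Lambda)$. Suppose that members $x$ and $y$ are close. There are at most $\alpha|S|\le k/8$ exceptional hands. If $v\in S\setminus T$ is not exceptional and $\gamma_v(y)>\delta+\epsilon k/N$, then both profiles play $b_v(y)$ at $v$, by Proposition~\ref{pr:basic} and~(i). Using~(ii) for $y$, the number of hands on which they differ is at most
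\[
|T|+k/8+2L(\delta N+\epsilon k)\le4L\delta N+k/4\le k/2 .
\]
Thus the cluster is a union of $\exp(O(\Lambda^2\log^2\Lambda))$ clusters of radius $\lfloor k/2\rfloor$. After $O(\log N)$ repetitions, $X(T,\delta)$ is a union of $N^{O(\Lambda^2\log^2\Lambda)}$ clusters of radius $k_0$.

Apply Proposition~\ref{pr:sample} once more to each of these, with $k=k_0$, $W=V$, $\alpha=1/(2nN)$, and $\epsilon=1/(544L)$. Now there are no exceptional hands, so close profiles are at distance at most $\epsilon k_0/N\le\delta/32$. This step selects $N^{O(\Lambda^2\log\Lambda)}$ profiles from each cluster.
\end{proof}

Given a failure probability $\beta\in(0,1)$, define
\[
K=L+\lceil\log_2(2M/\beta)\rceil=O\bigl(\Lambda^2\log^2\Lambda\,\log N+\log(1/\beta)\bigr).
\]
Let $\delta_0$ be the least power of two with $L\delta_0N\ge K$, where negative exponents are allowed. Then $\delta_0\ge1/N$ and $L\delta_0N<2K$.

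\begin{proposition}
\label{pr:margin}
With probability at least $1-\beta$, the following holds for every power of two $\delta\ge\delta_0$. Every $\rho$-open $\delta$-consistent profile has at most $L\delta N$ hands of margin at most $\delta$, and belongs to $X(\emptyset,\delta)$.
\end{proposition}

\begin{proof}
First suppose that the bound on the number of hands holds at all powers of two greater than $\delta$, and let $x$ be $\rho$-open and $\delta$-consistent. Given $\eta\ge\delta$, let $\delta'\le2\eta$ be the least power of two greater than $\eta$. Since $x$ is also $\delta'$-consistent, it has at most $L\delta'N\le2L\eta N$ hands of margin at most $\eta$. Hence $x\in X(\emptyset,\delta)$. It therefore suffices to prove the bound on the number of hands.

That bound is trivial for $\delta\ge1$. If it fails, let $\delta\ge\delta_0$ be the largest power of two at which it fails, and let $x$ be a violating profile. By the previous paragraph, $x\in X(\emptyset,\delta)$. Choose a set $T$ of exactly $\tau=\lceil L\delta N\rceil\le2L\delta N$ hands with $\gamma_v(x)\le\delta$. Then $x\in X(T,\delta)$. By Propositions~\ref{pr:cover} and~\ref{pr:basic},
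\begin{equation}
\label{eq:witness}
\text{some $y\in Y(T,\delta)$ has $\gamma_v(y)\le2\delta$ for all $v\in T$.}
\end{equation}

We now bound the probability of~\eqref{eq:witness} for a fixed $\delta$ and a fixed set $T$ of size $\tau$. Choose $Y(T,\delta)$ as a function of the bonuses outside $T$, and condition on those bonuses. For each $y\in Y(T,\delta)$, the vectors $F_v(y)$ are then fixed and have action coordinates at least $\rho$. The events $\gamma_v(y)\le2\delta$ for $v\in T$ are independent, because each depends only on the bonuses of $v$. By Proposition~\ref{pr:anti}, the probability of~\eqref{eq:witness} is at most $M(2A\delta)^\tau$. Summing over $T$ gives at most
\[
\binom{nN}{\tau}M(2A\delta)^\tau\le M\Bigl(\frac{2\mathrm{e}\,nA}{L}\Bigr)^\tau\le M2^{-\tau}.
\]
For $\delta=2^j\delta_0$ we have $\tau\ge2^jK$. The sum over $j\ge0$ is at most $2M2^{-K}\le\beta$.
\end{proof}

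One consequence is that, with probability at least $1-\beta$, every $\rho$-open equilibrium mixes on fewer than $2K$ hands.

\section{Algorithm for identifying mistakes in multiplayer games}
\label{se:algorithm}
Our algorithm finds the supports of all equilibria in a given box $B_0$. We explain below how to choose $B_0$ so that it contains every equilibrium. For $y\in B_0$, removing the locally dominated actions leaves
\[
B(y,\eta)=\{x\in B_0: x_v\text{ is the pure plan }b_v(y)\text{ whenever }\gamma_v(y)>\eta\}.
\]
This set is empty or a box, and it contains every equilibrium in $B_0$ within distance $\eta$ of $y$. We branch on its free hands as follows.

\begin{proposition}
\label{pr:net}
Given a box with $k$ free hands and a power of two $\zeta\in[1/(4N),1]$, one can list profiles of the box such that every profile of the box is within distance $\zeta$ of a listed one. This takes deterministic time $N^{O(1+(\kappa k/(\zeta N))^2)}\poly(|G|)$.
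\end{proposition}

\begin{proof}
Assume $k\ge1$. Write $x^j$ for the vector of probabilities $x_u(s)$ over the free hands $u$ and plans $s$ of player $j$. A \emph{test} for $j$ is obtained by choosing a hand $v$ of another player, a coordinate of $C_v$, and hands and plans for the remaining $n-2$ players. The resulting entries of $C_v$ form a vector $a$ indexed like $x^j$. There are $N^{O(1)}$ tests, and each has $\|a\|_2^2\le\kappa^2mk$.

Put $H=\zeta N/n$. By~\eqref{eq:features}, replacing $y^j$ with $x^j$ changes each coordinate of $F_v$ by $1/N$ times a weighted average of the numbers $\langle a,x^j-y^j\rangle$. So $d(x,y)\le\zeta$ if $|\langle a,x^j-y^j\rangle|\le H$ for all players and tests.

Given $x$, start from a fixed pure $y^j$. While some test violates this bound, add $\pm Ha/(\kappa^2mk)$ to $y^j$, with the sign of $\langle a,x^j-y^j\rangle$, and take the Euclidean projection onto the product of simplices. Each step lowers $\|x^j-y^j\|_2^2$ by at least $H^2/(\kappa^2mk)$. This quantity is initially at most $2k$, so there are at most $2mn^2(\kappa k/(\zeta N))^2$ steps.

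The result depends only on the sequence of signed tests. We can therefore enumerate all sequences up to this length for each player, without knowing $x$, and list all combinations. A projection uses only comparisons, additions, subtractions, and division by integers at most $m$, so bit lengths are polynomial in $|G|$ and the number of steps.
\end{proof}

Algorithm~\ref{al:main} keeps a list of profiles whose neighborhoods cover the equilibria. In each round it removes locally dominated actions, branches, merges nearby branches, and halves the radius.

\begin{algorithm}[!ht]
\caption{All equilibrium supports in a box $B_0$, with stopping radius $\bar\eta\in[1/N,2]$ a power of two}
\label{al:main}
\begin{algorithmic}[1]
\STATE Set $\eta\leftarrow2$ and $\mathcal Z\leftarrow\{y\}$ for any pure profile $y\in B_0$.
\WHILE{$\eta>\bar\eta$}
  \STATE Set $\mathcal Z'\leftarrow\emptyset$.
  \FOR{each $y\in\mathcal Z$ with $B(y,\eta)\ne\emptyset$}
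    \FOR{each $z$ listed by Proposition~\ref{pr:net} for $B(y,\eta)$ with $\zeta=\eta/4$}
      \STATE Add $z$ to $\mathcal Z'$ if $d(z,y)\le5\eta/4$ and $d(z,z')>\eta/4$ for all $z'\in\mathcal Z'$.
    \ENDFOR
  \ENDFOR
  \STATE Set $\mathcal Z\leftarrow\mathcal Z'$ and $\eta\leftarrow\eta/2$.
\ENDWHILE
\STATE Solve each nonempty $B(y,\eta)$ with $y\in\mathcal Z$ as described in the text.
\RETURN the equilibria found
\end{algorithmic}
\end{algorithm}

The last step uses the following result of Basu, Pollack, and Roy~\cite{BPR98}; see also~\cite[Chapter 13]{BPR06}. Given $p$ integer polynomials of degree at most $D\ge2$ in $r<p$ variables, one can list all sign vectors that they realize, with a real algebraic point for each. The time is $p(p/r)^rD^{O(r)}$ times a polynomial in the input length.

To solve a box $B(y,\eta)$ with $k$ free hands, pick any pure profile $z$ in it. If $d(z,y)>\eta+2\kappa k/N$, then by~\eqref{eq:lipschitz} no profile of the box is within distance $\eta$ of $y$, and we discard the box. Otherwise the whole box lies within distance $\eta+4\kappa k/N$ of $y$. Let
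\[
V_y=\{v:\gamma_v(y)\le\eta+4\kappa k/N\}.
\]
This set contains the free hands. Every hand outside it is fixed to $b_v(y)$, which is its best plan throughout the box.

Take as variables the probabilities of the free hands. Take as polynomials these variables, their sums minus one for each free hand, and the payoff differences between plans for each hand in $V_y$. There are $O(k)$ variables and $O(|V_y|)$ polynomials, of degree at most $n$. The signs of these polynomials determine whether a point is a Nash equilibrium of the full game, and they determine its support. We apply the result above and keep the points that are equilibria.

\begin{proposition}
\label{pr:correct}
For all bonuses and every stopping radius, Algorithm~\ref{al:main} returns only Nash equilibria in $B_0$, and returns at least one for each support of an equilibrium in $B_0$.
\end{proposition}

\begin{proof}
Let $x\in B_0$ be an equilibrium. We claim that $x$ is always within distance $\eta$ of some $y\in\mathcal Z$. This is true when $\eta=2$. If it is true at the start of a round, then $x\in B(y,\eta)$, so some listed $z$ has $d(x,z)\le\eta/4$ and hence $d(z,y)\le5\eta/4$. Either $z$ is added or a profile within distance $\eta/4$ of it is already present. Thus $x$ is within distance $\eta/2$ of $\mathcal Z'$, which proves the claim.

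At the end, $x$ lies in a box that is not discarded. A point with the same sign vector as $x$ is returned, and it is an equilibrium with the same support. The last step returns nothing but equilibria in $B_0$.
\end{proof}

\begin{proposition}
\label{pr:time}
Suppose that the conclusion of Proposition~\ref{pr:margin} holds and that $B_0$ is $\rho$-open. With $\bar\eta=\min\{2,\delta_0\}$, Algorithm~\ref{al:main} ends with at most $M$ boxes, each with at most $16K$ free hands. Its running time is $(N/\beta)^{O(\Lambda^2\log^3\Lambda)}\poly(|G|)$.
\end{proposition}

\begin{proof}
Suppose $z$ is added from $B(y,\eta)$. If $\gamma_v(z)>9\eta/4$, then $\gamma_v(y)>\eta$ and $b_v(y)=b_v(z)$, so $z$ plays $b_v(z)$ at $v$. Hence $z$ is $(9\eta/4)$-consistent.

It follows that, whenever the current radius is $\eta\le1$, the members of $\mathcal Z$ are $8\eta$-consistent and pairwise more than $\eta/2$ apart. They are $\rho$-open because they lie in $B_0$. By Proposition~\ref{pr:margin} they belong to $X(\emptyset,8\eta)$, which by Proposition~\ref{pr:cover} is covered by $M$ balls of radius $\eta/4$. Each ball holds at most one member, so $|\mathcal Z|\le M$.

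Proposition~\ref{pr:margin} also shows that each $B(y,\eta)$ has at most $8L\eta N$ free hands, and this is trivially true for $\eta=2$. Each use of Proposition~\ref{pr:net} therefore takes time $N^{O(\Lambda^2)}\poly(|G|)$. There are $O(\log N)$ rounds, so the loop takes time $M^2N^{O(\Lambda^2)}\poly(|G|)$.

If $\delta_0\le1$, each final box has $k\le8L\delta_0N<16K$ free hands. By condition~(ii) for $X(\emptyset,8\delta_0)$,
\[
|V_y|\le2L(8\delta_0N+4\kappa k)=O(\Lambda K).
\]
If $\delta_0\ge2$, then $|V|\le LN<K$ and the same bounds hold. After padding, each final system has $\Theta(K)$ variables and $\Theta(\Lambda K)$ polynomials. It is solved in time $\Lambda^{O(K)}\poly(|G|)$. Substituting the bounds on $M$ and $K$ completes the proof.
\end{proof}

The algorithm does not need to know $\delta_0$. We run all $O(\log N)$ stopping radii in parallel and return the output of the first run to finish, which is correct by Proposition~\ref{pr:correct}.

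It remains to find an open box that contains all equilibria. With simultaneous moves we take the box of all profiles. For a general tree we use hands whose bonuses happen to be extreme. Call $v$ \emph{committed} to plan $s$ if $\xi_v(e)\ge0$ for all $e\in s$ and $\xi_v(e)\le-3$ for all other actions of its owner. For a hand $v$ of player $i$ and opposing plans $s_{-i}$, let $p_v(s_{-i})$ be the probability, given $v$, that every opponent $j$ is dealt a hand committed to $s_j$. Let $p_*$ be the minimum of these numbers. Let $\pi>0$ be the least product of chance probabilities along a path of $\Gamma$.

\begin{proposition}
\label{pr:committed}
If $p_*>0$, then the box that fixes each committed hand to its plan is $(\pi p_*)$-open and contains every Nash equilibrium.
\end{proposition}

\begin{proof}
Given an information set of player $i$, choose a node in it and opposing plans that follow the path to that node. Given any hand of $i$, the opponents are committed to these plans with probability at least $p_*$, and chance follows the path with probability at least $\pi$. This proves that the box is $(\pi p_*)$-open.

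Let $v$ be committed to $s$, and compare $s$ with another plan $s'$ on the same deal, opposing plans, and chance moves. The payoffs agree unless play reaches a node where $s$ and $s'$ choose different actions. Apart from the bonuses collected before that node, $s$ then earns at least $-1$. The plan $s'$ earns at most $1-3$, because its action at that node and, by perfect recall, all its later actions lie outside $s$. So $s'$ is strictly worse than $s$ whenever such a node is reached with positive probability.

Suppose that in some equilibrium a hand $v$ committed to $s$ uses a plan $s'\ne s$. Then there is a node of $\Gamma$ at which the two plans choose different actions, although both contain their owner's actions on the path to it. Among all committed hands and plans they use, choose such a node of least depth. With positive probability given $v$, all opponents are committed to plans that follow the path to this node. By minimality, every plan those hands use in the equilibrium also follows the path. The node is thus reached with positive probability, so $s'$ is not a best response. This is a contradiction.
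\end{proof}

Propositions~\ref{pr:margin}, \ref{pr:correct}, and~\ref{pr:time} give our first theorem. The second is its special case $\rho=1$, with $B_0$ the box of all profiles. Equilibria are returned exactly, as real algebraic points.

\begin{theorem}
\label{th:box}
Fix a betting tree. There is a deterministic algorithm that, given a card game with bonuses and a box $B_0$, returns a Nash equilibrium for every support of an equilibrium in $B_0$. Suppose the deal is $\kappa$-dense and the bonuses are $\phi$-smooth. Let $\rho\in(0,1]$, $\beta\in(0,1)$, and $\lambda=\kappa\phi/\rho$. With probability at least $1-\beta$, its running time on every $\rho$-open box is at most $(N/\beta)^{O(\lambda^2\log^3\lambda)}\poly(|G|)$.
\end{theorem}

\begin{theorem}
\label{th:simultaneous}
Fix a betting tree with simultaneous moves. There is a deterministic algorithm that finds all mistakes of a card game with bonuses, and an equilibrium for every equilibrium support. If the deal is $\kappa$-dense and the bonuses are $\phi$-smooth, then for every $\beta\in(0,1)$ it runs in time $(N/\beta)^{O((\kappa\phi)^2\log^3(\kappa\phi))}\poly(|G|)$ with probability at least $1-\beta$.
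\end{theorem}

\begin{theorem}
\label{th:main}
Fix any betting tree. There is a deterministic algorithm that finds all mistakes of a card game with bonuses, and an equilibrium for every equilibrium support. Suppose the deal is $\kappa$-dense, the bonuses are $\phi$-smooth, and each bonus has $\Pr[\xi\ge0]\ge q$ and $\Pr[\xi\le-3]\ge q$ for some $q>0$. Then for every $\beta\in(0,1)$ it runs in time $(N/\beta)^{c}\poly(|G|)$ with probability at least $1-\beta$, where $c$ depends only on the tree, $\kappa$, $\phi$, and $q$. In particular, this holds for independent centered Gaussian bonuses of any fixed standard deviation $\sigma\in(0,1]$.
\end{theorem}

\begin{proof}
Compute $p_*$. Run the algorithm of Theorem~\ref{th:box} on the box of Proposition~\ref{pr:committed} if $p_*>0$, and on the box of all profiles otherwise. In both cases every equilibrium support is found, and the mistakes can be read off.

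A hand is committed to a given plan with probability at least $q^m$, independently of other hands. So each $p_v(s_{-i})$ has expectation at least $q^{mn}$. Changing the bonuses of one hand changes it by at most $\kappa/N$. By McDiarmid's inequality and a union bound,
\[
\Pr[p_*<q^{mn}/2]\le f:=nNm^n\exp\bigl(-q^{2mn}N/(2n\kappa^2)\bigr).
\]
If $\beta\ge2f$, apply Theorem~\ref{th:box} with $\rho=\pi q^{mn}/2$ and failure probability $\beta/2$. If $\beta<2f$, then $2^N\le(N/\beta)^{c'}$ for a constant $c'$ depending on the tree, $\kappa$, and $q$. The run with stopping radius $2$ solves at most one system, with $O(N)$ variables and polynomials. It always takes time $2^{O(N)}\poly(|G|)$, which is within the claimed bound.
\end{proof}

The same bounds apply to deciding whether some equilibrium gives each player at least a prescribed rational payoff. We only need to add $n$ polynomials to each final system.

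\section{Lower bound}
\label{se:lower}
We now show that the exponent in Theorem~\ref{th:simultaneous} has nearly the best possible dependence on $\phi$. We assume the randomized Exponential Time Hypothesis (ETH). By the sparsification lemma~\cite{IPZ01}, it implies that no bounded-error randomized algorithm decides 3-CNF formulas with $O(\ell)$ variables and clauses in time $2^{o(\ell)}$.

A direct encoding would give each of $\ell$ Boolean values its own group of hands. Each group would then affect payoffs by only $1/\ell$, forcing $\phi$ to be of order $\ell$. We instead let all hands of the second player relay all the values at once, which gives each value an effect of almost $1/\sqrt\ell$.

\begin{theorem}
\label{th:lower}
Consider two-player card games with simultaneous moves, two actions per player, and independent uniform hands. Assume the randomized ETH, and let $\nu\in(0,1)$. There is no algorithm that, for every such game, every $\phi$, and all $\phi$-smooth bonuses, decides whether a given action is a mistake in time $N^{O(\phi^{2-\nu})}\poly(|G|)$ with probability at least $2/3$.
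\end{theorem}

\begin{proof}
Constants in this proof may depend on $\nu$.

\emph{Encoding a formula.} A \emph{network} has nodes $g=1,\dots,\ell$ with affine functions $f_g(a)=w_{g0}+\sum_{j=1}^\ell w_{gj}a_j$, where $\sum_{j=0}^\ell|w_{gj}|\le1$. A \emph{solution} is a vector $a\in[-1,1]^\ell$ with $a_g=\operatorname{sign}f_g(a)$ whenever $|f_g(a)|>1/10$. It is \emph{strict} if $|f_g(a)|>1/10$ for all $g$.

Given a 3-CNF formula, create the following nodes.
\begin{itemize}
\item Each variable has a node $g$ with function $a_g$.
\item Its two literals have nodes with functions $(2a_g-1)/3$ and $(-2a_g-1)/3$.
\item A clause with literal nodes $i,j,k$ has a node with function $(a_i+a_j+a_k+2)/5$.
\item A binary tree of nodes with functions $(a_i+a_j-1)/3$ combines the clauses into one output node.
\end{itemize}
Add nodes with function $1$ until $\ell$ is a power of two. The number $\ell$ is linear in the number of variables and clauses.

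In any solution, a variable node has value $\pm1$ or absolute value at most $1/10$. A literal node therefore has value $1$ if its variable has exactly the matching value, and $-1$ otherwise. The remaining nodes evaluate the formula on these literal values. So the output is $-1$ in every solution if the formula is unsatisfiable. A satisfying assignment gives a strict solution with output $1$.

\emph{The game.} Let $\sigma=\Theta(\ell^{-1/2+\nu/4})$ be a power of two, and put $\theta=2/(\ell\sigma)$ and $\sigma'=\theta/64$. For large $\ell$ we have $\sigma,\theta\le1$ and $\sigma'\le\sigma/2$. Let $p=\lceil2/\nu\rceil$. Construct a multiset $\mathcal H$ of $\ell^{O(p)}$ vectors in $\{-1,1\}^\ell$, of size a power of two, in which any $2p$ coordinates are independent and uniform~\cite{ABI86}. Let $N$ be a power of two that is a sufficiently large polynomial in $\ell$.

Split player 1's hands into equal groups indexed by the nodes, and player 2's into equal groups indexed by $\mathcal H$. If the hands are in groups $g$ and $h$ and the actions are $e_1,e_2\in\{-1,1\}$, the payoffs are
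\[
u_1=e_1\Bigl(\theta w_{g0}+e_2\sum_{j=1}^\ell w_{gj}h_j\Bigr),\qquad u_2=e_1e_2h_g .
\]
Player 2's bonuses for action $1$ are uniform on $[-\sigma,\sigma]$, and all other bonuses are uniform on $[-\sigma',\sigma']$. They are rounded to multiples of $1/N$. These bonuses are $\phi$-smooth with $\phi=O(1/\theta)=O(\ell^{1/2+\nu/4})$.

\emph{Equilibria.} Let $a_g$ be player 1's mean action in group $g$, and put $Y_h=\langle h,a\rangle/\ell$. A hand of player 2 in group $h$ gains $2Y_h+\Delta$ by playing $1$ instead of $-1$, where $\Delta$ is its bonus difference. Before rounding, $\Delta$ is symmetric and has density $1/(2\sigma)$ on $[-\sigma/2,\sigma/2]$. Rounding changes its distribution function by $O(1/(\sigma N))$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-o(1)$ the empirical distribution function of $\Delta$ in every group is uniformly within $1/\ell$ of the unrounded one. Assume this event.

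For every $a$ and every best response of player 2, the mean action $c_h$ in group $h$ now satisfies
\[
|c_h-2Y_h/\sigma|\le2/\ell+2(4Y_h/\sigma)^{2p}.
\]
Indeed, the first term suffices when $|Y_h|\le\sigma/4$, and otherwise the second exceeds $1+2|Y_h|/\sigma$. By $2p$-wise independence and Khintchine's inequality, $\E_hY_h^{2p}\le(2p/\ell)^p$. The average of the right side over $h$ is therefore $O(1/\ell+\ell^{-p\nu/2})=O(1/\ell)=o(\theta)$. Pairwise independence gives $\E_h[h_jY_h]=a_j/\ell$, and so
\[
\E_h[h_jc_h]=\theta a_j+o(\theta)
\]
uniformly in $j$ and $a$.

A hand of player 1 in group $g$ thus gains $2\theta f_g(a)$ by playing $1$ instead of $-1$, up to an error of $2\sigma'+o(\theta)<\theta/5$. It follows that the vector $a$ of any equilibrium is a solution. Conversely, if player 1 plays a strict solution and player 2 best responds, the result is an equilibrium. Hence action $1$ is a mistake for a given hand of the output group if and only if the formula is unsatisfiable.

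An algorithm as in the statement would decide satisfiability with probability $2/3-o(1)$ in time $\exp(O(\ell^{1-\nu^2/4}\log\ell))=2^{o(\ell)}$, contradicting the randomized ETH.
\end{proof}

The same construction proves the worst-case hardness claimed in Section~\ref{se:intro}. Space player 2's bonuses for action $1$ evenly over $[-\sigma,\sigma]$ within each group, and set all other bonuses to zero. The estimate for $c_h$ then holds deterministically. Absorbing the bonuses into the payoffs and halving them shows that identifying mistakes in unperturbed card games is coNP-hard, even with two players and $\kappa=1$.

\section{Conclusion}
\label{se:conc}
Dominance can fail to find any mistake when it is tested against all opposing strategies. Tested against shrinking neighborhoods and combined with branching, it leaves games small enough to solve completely. For a fixed betting tree, a deal of bounded density, and fixed Gaussian noise, this identifies every mistake and every equilibrium support in polynomial time with high probability, for any fixed number of players. For simultaneous moves and general $\phi$-smooth noise, the quadratic dependence of the exponent on $\phi$ is essentially optimal under the randomized ETH.

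Our results are asymptotic, and we have not implemented the algorithm. For sequential trees with Gaussian bonuses, our bound on the exponent is itself exponential in $1/\sigma^2$, because it relies on rare committed hands to reach every information set. Theorem~\ref{th:box} does better whenever ordinary removal of dominated actions supplies a box that contains all equilibria and has larger $\rho$. We have not treated bounded noise in games whose equilibria leave information sets unreached, and our lower bound uses uniform rather than Gaussian noise. It also remains open whether mistakes can be identified with a factor depending only on the noise times a fixed polynomial in the size of the game.

\end{document}
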